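\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{Third-Order Dynamical Systems with Operator Damping and the Optimal Complexity of Generalized Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generalized inverse mixed variational inequalities in a Hilbert space, governed by a $\zeta$-strongly coupled monotone pair $(F,g)$ with Lipschitz constants $\eta$ and $\beta$. A recent third-order system converges exponentially when $F$ is $\lambda$-strongly monotone and the four constants satisfy a further restrictive inequality. We add two damping terms to that system and prove exponential convergence under the single condition $\lambda>-\tau$, where $\tau=\zeta/\beta$. Thus $F$ need not be monotone. For $\lambda\le-\tau$ a solution may fail to exist. An explicit discretization reaches a small relative error $\varepsilon$ after $O(\K\log(1/\varepsilon))$ operator evaluations, where $\K=\eta^3/[\tau(\lambda+\tau)(\lambda+2\tau)]$. We prove a matching lower bound for all deterministic and randomized methods, which determines the complexity of the problem in all four constants.
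\end{abstract}

\section{Introduction}
\subsection{Background on Generalized Inverse Mixed Variational Inequalities}

Let $H\ne\{0\}$ be a real Hilbert space, $\Omega\subset H$ a nonempty closed convex set, and $h:\Omega\to\R\cup\{+\infty\}$ a proper, convex, lower semicontinuous function. Given $F,g:H\to H$, the \textbf{generalized inverse mixed variational inequality problem} asks for $w^*\in H$ with
\begin{equation}\label{gimvi}
F(w^*)\in\Omega,\qquad \ip{g(w^*)}{v-F(w^*)}+h(v)-h(F(w^*))\ge0\quad\forall v\in\Omega .
\end{equation}
Mixed variational inequalities correspond to $F=I$, and their inverse counterparts to $g=I$. The usual hypotheses are that, for all $w,v\in H$,
\begin{equation}\label{pair}
\begin{gathered}
\|F(w)-F(v)\|\le\eta\|w-v\|,\qquad \|g(w)-g(v)\|\le\beta\|w-v\|,\\
\ip{F(w)-F(v)}{g(w)-g(v)}\ge\zeta\|w-v\|^2,
\end{gathered}
\end{equation}
and
\begin{equation}\label{mono}
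\ip{F(w)-F(v)}{w-v}\ge\lambda\|w-v\|^2 .
\end{equation}
Here $\eta,\beta>0$ and $\zeta\ge0$, and we allow $\lambda$ to have either sign. We write $\mathcal C(\eta,\beta,\zeta,\lambda)$ for the class of problems satisfying \eqref{pair} and \eqref{mono}, and set
\[
\tau:=\zeta/\beta .
\]
The Cauchy--Schwarz inequality forces $\tau\le\eta$ and $\lambda\le\eta$, and we assume these two inequalities throughout.

For $\gamma>0$, the solutions of \eqref{gimvi} are the zeros of
\[
\Psi(w):=F(w)-P_\Omega^{\gamma h}\big(F(w)-\gamma g(w)\big),
\]
where $P_\Omega^{\gamma h}$ is the generalized projection recalled in Section~\ref{sec2}. We are interested in explicit dynamics and algorithms, which use only values of $F$, $g$ and this projection.

\subsection{Some Historical Aspects}

A first-order flow driven by $\Psi$ was studied by Tangkhawiwetkul \cite{Tang}. Finite-time and second-order variants appear in \cite{Nam1,Nam2}. Third-order dynamics were introduced for convex minimization by Attouch, Chbani and Riahi \cite{ACR}, and for monotone inclusions by Hai and Vuong \cite{HV}. The work closest to ours is that of Tran \cite{Nam3}, who considered
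\begin{equation}\label{old}
w^{(3)}(t)+a_2w^{(2)}(t)+a_1w^{(1)}(t)+a_0\Psi(w(t))=0 .
\end{equation}
The main theorem of \cite{Nam3} gives exponential convergence for suitable $a_0,a_1,a_2>0$, assuming that \eqref{gimvi} is uniquely solvable, that $\lambda,\zeta>0$, and that
\begin{equation}\label{oldc}
c:=\lambda+\gamma\zeta-\frac{\eta^2}{2}-\frac{\gamma^2\beta}{2}-\frac12>0 .
\end{equation}
For $\eta=\beta=1$, this requires $\lambda>1-\zeta^2/2$. Restrictions of the same kind are imposed in \cite{Tang,Nam1,Nam2}.

Such restrictions can be avoided if one may invert operators, or if one operator is linear. For $h=0$, the implicit method of He \cite{He} solves at each step a nonlinear equation for the operator $F+\gamma g$. The methods of Le, Dao and Th\'era \cite{LDT} for monotone pairs use warped and transformed resolvents, and the splitting methods of \cite{LMT} use an auxiliary linear operator. Anh, Hai and Manh \cite{AHM} proved unique solvability for $h=0$, $\zeta>0$ and strongly monotone $g$, with no further condition on the constants. Their convergence theorems require $g$ to be linear and self-adjoint.

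\subsection{Our Contributions}

Equation \eqref{old} cannot converge on the whole class: if $\lambda,\zeta>0$ and $\lambda^2+\tau^2<\eta^2$, there is a planar problem on which it diverges for every choice of its parameters (Proposition~\ref{fail}). We therefore put $G:=F+\gamma g$ and study
\begin{equation}\label{new}
w^{(3)}+a_2w^{(2)}+a_1w^{(1)}+b_2\,(G\circ w)^{(2)}+b_1\,(G\circ w)^{(1)}+a_0\Psi(w)=0 .
\end{equation}
Like \eqref{old}, this is equivalent to a Lipschitz differential equation on $H^3$, in which no derivative or inverse of an operator appears. For $\zeta>0$ and $\lambda>-\tau$, define
\begin{equation}\label{K}
\K:=\frac{\eta^3}{\tau(\lambda+\tau)(\lambda+2\tau)} .
\end{equation}
Our results are the following.
\begin{itemize}
\item If $\zeta>0$ and $\lambda>-\tau$, then \eqref{gimvi} has a unique solution, and \eqref{new} with explicit coefficients converges to it exponentially (Theorem~\ref{cont} and Corollary~\ref{select}). This removes condition \eqref{oldc}, the monotonicity of $F$ and the solvability hypothesis. The threshold $-\tau$ is sharp (Proposition~\ref{shift}).
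\item An explicit single-loop discretization satisfies (Corollary~\ref{upper})
\[
\|w_k-w^*\|\le\frac{60\eta}{\lambda+\tau}\,e^{-10^{-6}k/\K}\,\|w_0-w^*\| .
\]
\item If $\K\ge256$, no method, even a randomized one, can guarantee in every dimension a relative error below $e^{-256k/\K}$ after $k$ evaluations of $(F,g)$ (Theorem~\ref{lower}). Hence the complexity is $\Theta(\K\log(1/\varepsilon))$ for small $\varepsilon$. For merely monotone $F$, it is cubic in $\eta\beta/\zeta$.
\item If $\zeta=0$, $\lambda>0$ and a solution exists, the same system still converges to a solution when $H$ is finite-dimensional (Theorem~\ref{cont}(ii)).
\end{itemize}
We have not tried to optimize the numerical constants.

Several ingredients come from earlier work. The operator $G$ is that of \cite{He}, and \eqref{e1} below is the familiar estimate behind that method and the Peaceman--Rachford method \cite{LM}. The two added terms, and their removal by a change of variables, are modelled on Hessian-driven damping \cite{AABR}. The lower bound uses the Krylov space approach of \cite{Nem,Nes} and the reduction of adaptive methods to block Krylov methods from \cite{Chewi}. The main new elements are the system \eqref{sys}, its energy \eqref{V}, and the hard pairs of Lemma~\ref{symbols}.

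Section~\ref{sec2} contains the operator estimates and defines the system and its discretization. Section~\ref{sec3} treats continuous time. Section~\ref{sec4} treats discrete time and proves the lower bound.

\section{Definitions and Preliminaries}\label{sec2}
\subsection{Background on Monotone Operators and Generalized Projections}

The generalized projection is
\[
P_\Omega^{\gamma h}(w):=\arg\min_{v\in\Omega}\big\{\gamma h(v)+\tfrac12\|w-v\|^2\big\}.
\]
We use three standard facts; see \cite{BC}.
\begin{itemize}
\item[(F1)] The operator $2P_\Omega^{\gamma h}-I$ is nonexpansive. A point $\bar v\in\Omega$ equals $P_\Omega^{\gamma h}(w)$ if and only if $\ip{\bar v-w}{v-\bar v}+\gamma h(v)-\gamma h(\bar v)\ge0$ for all $v\in\Omega$. In particular, \eqref{gimvi} is equivalent to $\Psi(w^*)=0$.
\item[(F2)] A Lipschitz continuous, strongly monotone operator on $H$ is a bijection with a Lipschitz continuous inverse.
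\item[(F3)] Let $T:H\to H$ be nonexpansive with a fixed point. If $y(t)-T(y(t))\to0$ and $\lim_{t\to\infty}\|y(t)-y^*\|$ exists for every fixed point $y^*$, then $y(t)$ converges weakly to a fixed point. This combines the demiclosedness principle with Opial's lemma.
\end{itemize}

For $\gamma>0$, put
\begin{gather*}
m:=2\sqrt{\gamma\zeta},\qquad L:=\eta+\gamma\beta+m,\\
G:=F+\gamma g,\qquad B:=G+mI,\qquad R:=G-2\Psi=(2P_\Omega^{\gamma h}-I)\circ(F-\gamma g).
\end{gather*}

\begin{assumption}\label{A}
Condition \eqref{pair} holds, and $B$ is $\sigma$-strongly monotone for some $\sigma>0$.
\end{assumption}

We show in Section~\ref{sec32} that $\gamma$ can be chosen in this way whenever $\lambda>-\tau$. Under Assumption~\ref{A}, both $G$ and $B$ are $L$-Lipschitz and $\sigma\le L$. Also $2m\le L$, because $m\le2\sqrt{\gamma\eta\beta}\le\eta+\gamma\beta$.

\begin{lem}\label{basic}
Let Assumption~\ref{A} hold. For $w,v\in H$, write $\Delta w=w-v$, $\Delta G=G(w)-G(v)$, and similarly for the other operators. Then
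\begin{align}
&\|\Delta R\|^2+m^2\|\Delta w\|^2\le\|\Delta G\|^2,\label{e1}\\
&\|\Delta B\|^2\le2\ip{\Delta B}{\Delta G},\label{e2}\\
&2m\sigma\|\Delta w\|^2\le\|\Delta B\|^2,\label{e3}\\
&\sigma\|\Delta G\|^2\le L\|\Delta B\|^2.\label{e4}
\end{align}
Moreover, $G$ is a bijection with a Lipschitz inverse, $B\circ G^{-1}$ is $2$-Lipschitz, and $T:=R\circ G^{-1}$ is nonexpansive. A point $w$ solves \eqref{gimvi} if and only if $G(w)$ is a fixed point of $T$. If $\zeta>0$, there is exactly one solution.
\end{lem}

\begin{proof}
By (F1),
\[
\|\Delta R\|^2\le\|\Delta F-\gamma\Delta g\|^2=\|\Delta G\|^2-4\gamma\ip{\Delta F}{\Delta g},
\]
which gives \eqref{e1}. In particular $\|\Delta B-\Delta G\|^2=m^2\|\Delta w\|^2\le\|\Delta G\|^2$, and this is \eqref{e2}. Substituting $\Delta G=\Delta B-m\Delta w$ in \eqref{e2} gives $2m\ip{\Delta B}{\Delta w}\le\|\Delta B\|^2$, hence \eqref{e3}. By strong monotonicity and \eqref{e3},
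\[
\|\Delta G\|^2\le\|\Delta B\|^2+m(m-2\sigma)\|\Delta w\|^2\le\max\Big\{1,\frac m{2\sigma}\Big\}\|\Delta B\|^2,
\]
which implies \eqref{e4}.

By (F2), $B$ has a Lipschitz inverse. The Lipschitz operator $G\circ B^{-1}$ is $\frac12$-strongly monotone by \eqref{e2}, so it is a bijection with a $2$-Lipschitz inverse. This proves the claims about $G$ and $B\circ G^{-1}$. By \eqref{e1}, $T$ is Lipschitz with constant $(1-m^2/L^2)^{1/2}$. Finally, $T(G(w))-G(w)=-2\Psi(w)$, and Banach's fixed point theorem applies when $\zeta>0$.
\end{proof}

\subsection{A Third-Order Dynamical System with Operator Damping}

Under Assumption~\ref{A}, set $\alpha_1:=\sigma/25$ and $\alpha_2:=\sigma/200$, and consider
\begin{equation}\label{sys}
\dot w=q-B(w),\qquad \dot q=\alpha_1\big(y-G(w)\big),\qquad \dot y=\alpha_2\big(R(w)-y\big).
\end{equation}

\begin{prop}
For every $(w_0,q_0,y_0)\in H^3$, system \eqref{sys} has a unique $C^1$ solution on $[0,\infty)$ starting at that point. The first components of these solutions are exactly the continuous functions on $[0,\infty)$ that satisfy \eqref{new} in the sense of distributions on $(0,\infty)$, with
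\begin{equation}\label{coef}
a_2=m+\alpha_2,\quad a_1=m\alpha_2,\quad a_0=2\alpha_1\alpha_2,\quad b_2=1,\quad b_1=\alpha_1+\alpha_2 .
\end{equation}
\end{prop}

\begin{proof}
The right-hand side of \eqref{sys} is Lipschitz on $H^3$, so the Cauchy--Lipschitz theorem gives the first claim. With $D=d/dt$, the first two equations read
\[
q=(D+m)w+G(w),\qquad \alpha_1y=Dq+\alpha_1G(w).
\]
The third is $(D+\alpha_2)(\alpha_1y)=\alpha_1\alpha_2(G(w)-2\Psi(w))$. Substitution turns it into \eqref{new} with the coefficients \eqref{coef}. Conversely, given a continuous solution $w$ of \eqref{new}, define distributions $q$ and $y$ by the displayed formulas. Then \eqref{sys} holds, and its equations, read from last to first, show that $y$, $q$ and $w$ are $C^1$.
\end{proof}

We call $q_0=B(w_0)$, $y_0=G(w_0)$ the \emph{standard initialization}.

\subsection{An Explicit Difference Scheme}

We discretize the last two equations of \eqref{sys} by Euler's method, and the first by an extragradient step \cite{Kor}. For a stepsize $\delta>0$ this gives
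\begin{equation}\label{alg}
\begin{aligned}
\hat w_k&=w_k+\delta\big(q_k-B(w_k)\big), & q_{k+1}&=q_k+\delta\alpha_1\big(y_k-G(w_k)\big),\\
w_{k+1}&=w_k+\delta\big(q_k-B(\hat w_k)\big), & y_{k+1}&=y_k+\delta\alpha_2\big(R(w_k)-y_k\big).
\end{aligned}
\end{equation}
Each iteration costs two evaluations of $(F,g)$ and one generalized projection.

\section{Continuous Time Dynamical System}\label{sec3}
\subsection{Global Exponential Convergence}

Let Assumption~\ref{A} hold and let $w^*$ solve \eqref{gimvi}. Put $q^*:=B(w^*)$ and $y^*:=G(w^*)=R(w^*)$. To a point $(w,q,y)\in H^3$ we attach $\bar w:=G^{-1}(y)$, which is used only in the analysis, and the vectors
\begin{align*}
x&:=w-w^*, & r&:=B(w)-q, & u&:=G(w)-y,\\
s&:=R(w)-y, & z&:=u+mx, & p&:=B(w)-B(\bar w).
\end{align*}
System \eqref{sys} then reads $\dot w=-r$, $\dot q=-\alpha_1u$, $\dot y=\alpha_2s$. The definitions also give
\begin{equation}\label{id}
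q-q^*=(y-y^*)+z-r,\qquad q-B(\bar w)=p-r,\qquad z-p=m(\bar w-w^*).
\end{equation}
Define the energy, the dissipation and the rate by
\begin{gather}
V:=\frac{\|y-y^*\|^2}{\alpha_2}+\frac{\|q-q^*\|^2+\|r\|^2+\|q-B(\bar w)\|^2}{\alpha_1}-3m\|x\|^2,\label{V}\\
W:=\|r\|^2+\|s\|^2+\|z\|^2+\|p\|^2,\qquad \rho:=\frac{\sigma\gamma\zeta}{300L^2}.\notag
\end{gather}
The negative term in $V$ will convert the cross terms $\ip ru$ into $\ip rz$, which $W$ controls uniformly up to the threshold $\lambda=-\tau$.

\begin{lem}\label{energy}
At every point of $H^3$,
\begin{align}
&2\ip{y-y^*}{s}-2\ip{q-q^*}{u}\le-\|s\|^2-\|z\|^2+2\ip ru,\label{i1}\\
&-2\ip{p-r}{u}\le-\|p\|^2+2\ip ru,\qquad \sigma\|u\|^2\le L\|p\|^2,\label{i2}\\
&\sigma V\ge200\|y-y^*\|^2+22\big(\|q-q^*\|^2+\|r\|^2\big)\ge11\sigma^2\|x\|^2,\label{i3}\\
&2\rho V\le W.\label{i4}
\end{align}
At the standard initialization, $\sigma V\le225L^2\|w_0-w^*\|^2$.
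\end{lem}

\begin{proof}
Write $Y=y-y^*$. For the pair $(w,w^*)$, inequality \eqref{e1} says $\|Y+s\|^2+m^2\|x\|^2\le\|Y+u\|^2$, that is,
\[
2\ip Ys\le2\ip Yu+\|u\|^2-\|s\|^2-m^2\|x\|^2 .
\]
Subtracting $2\ip{q-q^*}{u}=2\ip{Y+u+mx-r}{u}$ gives \eqref{i1}. Since $u=G(w)-G(\bar w)$, the inequalities \eqref{i2} are \eqref{e2} and \eqref{e4} for the pair $(w,\bar w)$.

Next, $B(w)-B(w^*)=q-q^*+r$. By \eqref{e3} and strong monotonicity,
\[
\max\{2m\sigma,\sigma^2\}\,\|x\|^2\le\|q-q^*+r\|^2\le2\big(\|q-q^*\|^2+\|r\|^2\big).
\]
As $\sigma/\alpha_1=25$ and $\sigma/\alpha_2=200$, this proves \eqref{i3}.

Inequality \eqref{i4} is trivial if $\zeta=0$, so let $\zeta>0$. By \eqref{id},
\[
\sigma V\le200\|Y\|^2+25\big(\|Y+z-r\|^2+\|r\|^2+\|p-r\|^2\big)\le275\|Y\|^2+150W,
\]
and $\|Y\|^2\le L^2\|\bar w-w^*\|^2=(L/m)^2\|z-p\|^2\le2(L/m)^2W$. Since $L/m\ge2$, we obtain $\sigma V\le600(L/m)^2W$, which is \eqref{i4}.

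At the standard initialization $r=p=0$, while $\|Y\|$ and $\|q-q^*\|$ are at most $L\|x\|$. This gives the last claim.
\end{proof}

\begin{thm}\label{cont}
Let Assumption~\ref{A} hold and let $(w,q,y)$ be any solution of \eqref{sys}.
\begin{enumerate}
\item[(i)] If $\zeta>0$, then \eqref{gimvi} has a unique solution $w^*$, and
\[
\|w(t)-w^*\|^2\le\frac{V(0)}{11\sigma}\,e^{-\rho t}\qquad\forall t\ge0 .
\]
With the standard initialization, $\|w(t)-w^*\|\le(5L/\sigma)\,e^{-\rho t/2}\|w_0-w^*\|$.
\item[(ii)] If $\zeta=0$ and \eqref{gimvi} has a solution, then $\int_0^\infty\|\Psi(w(t))\|^2dt<\infty$, and $G(w(t))$ converges weakly to $G(w^\infty)$ for some solution $w^\infty$. If $\dim H<\infty$, then $w(t)\to w^\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a solution $w^*$; in case (i) it exists and is unique by Lemma~\ref{basic}. All the vectors defined above are locally Lipschitz in $t$, hence differentiable almost everywhere. Passing to the limit in difference quotients gives, for almost every $t$,
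\[
\Big\langle\frac d{dt}B(w),\dot w\Big\rangle\ge\sigma\|\dot w\|^2,\qquad\Big\|\frac d{dt}B(\bar w)\Big\|\le2\|\dot y\|=2\alpha_2\|s\| .
\]
Together with \eqref{i1}, \eqref{i2} and $\alpha_1=8\alpha_2$, these yield
\begin{align*}
\frac d{dt}\Big(\frac{\|y-y^*\|^2}{\alpha_2}+\frac{\|q-q^*\|^2}{\alpha_1}\Big)&\le-\|s\|^2-\|z\|^2+2\ip ru,\\
\frac d{dt}\frac{\|r\|^2}{\alpha_1}&\le-50\|r\|^2+2\ip ru,\\
\frac d{dt}\frac{\|q-B(\bar w)\|^2}{\alpha_1}&\le-\|p\|^2+2\ip ru+\tfrac12\|p-r\|\|s\|,\\
\frac d{dt}\big(-3m\|x\|^2\big)&=6\ip r{mx}.
\end{align*}
Adding the four lines, we find
\[
\dot V\le-\|s\|^2-\|z\|^2-\|p\|^2-50\|r\|^2+6\ip rz+\tfrac12\|p-r\|\|s\| .
\]
By Young's inequality,
\begin{equation}\label{young}
6\ip rz\le18\|r\|^2+\tfrac12\|z\|^2,\qquad \tfrac12\|p-r\|\|s\|\le\tfrac14\|p\|^2+\tfrac12\|r\|^2+\tfrac38\|s\|^2 .
\end{equation}
Therefore $\dot V\le-W/2\le-\rho V$ almost everywhere. Part (i) now follows from Lemma~\ref{energy}, since $225/11<25$.

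In case (ii) we have $m=0$ and $z=p=u$. Since $V\ge0$, the function $W$ is integrable, and so is $\|\Psi(w)\|^2=\|u-s\|^2/4$. By \eqref{i3} the trajectory is bounded, and hence so is its velocity. Thus $r,u,s$ are Lipschitz on $[0,\infty)$ and square integrable, so they tend to $0$. By \eqref{id},
\[
V-(\alpha_1^{-1}+\alpha_2^{-1})\|y-y^*\|^2\to0 .
\]
As $V$ is nonincreasing and the solution $w^*$ was arbitrary, $\lim\|y(t)-y^*\|$ exists for every fixed point $y^*$ of $T$. Also
\[
\|T(y)-y\|\le\|T(y)-T(G(w))\|+\|s\|\le\|u\|+\|s\|\to0 .
\]
By (F3), $y$ and $G(w)=y+u$ converge weakly to a fixed point $G(w^\infty)$ of $T$. The last claim follows from the continuity of $G^{-1}$.
\end{proof}

\subsection{On the Selection of Parameter Values}\label{sec32}

\begin{cor}\label{select}
Let \eqref{pair} and \eqref{mono} hold with $\lambda>-\tau$. Then Assumption~\ref{A}, and hence Theorem~\ref{cont}, holds with
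\begin{equation}\label{choice}
\gamma=\frac{\lambda+3\tau}{2\beta},\qquad\sigma=\frac{\lambda+\tau}{2}.
\end{equation}
\end{cor}

\begin{proof}
We have $\ip{\Delta B}{\Delta w}\ge(\lambda-\gamma\beta+m)\|\Delta w\|^2$. Since $\gamma\beta\ge\tau$, we also have $m=2\sqrt{\gamma\beta\tau}\ge2\tau$. Thus $\lambda-\gamma\beta+m\ge(\lambda+\tau)/2$.
\end{proof}

\begin{remark}
Multiplying the right-hand sides of \eqref{sys} by $\vartheta>0$ gives \eqref{new} with coefficients $\vartheta a_2,\vartheta^2a_1,\vartheta^3a_0,\vartheta b_2,\vartheta^2b_1$, and replaces $\rho$ by $\vartheta\rho$. So for $\zeta>0$ every exponential rate is attained, including the rates $e^{-t}$ and $e^{-2t}$ considered in \cite{Nam3}. For this reason we compare speeds by counting operator evaluations, in Section~\ref{sec4}.
\end{remark}

The next two propositions show that the conclusion is false for \eqref{old}, and that the condition on $\lambda$ cannot be relaxed. In both we take $\Omega=H$ and $h=0$, so that $\Psi=\gamma g$.

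\begin{prop}\label{fail}
Let $\lambda,\zeta>0$ and $\lambda^2+\tau^2<\eta^2$. Then $\mathcal C(\eta,\beta,\zeta,\lambda)$ contains a problem on $\R^2$ for which \eqref{old} has an unbounded trajectory for all $a_0,a_1,a_2,\gamma>0$.
\end{prop}

\begin{proof}
Let $\theta_1=\arccos(\lambda/\eta)$ and $\theta_2=\theta_1+\arccos(\tau/\eta)$. The hypothesis gives $\pi/2<\theta_2<\pi$. On $\mathbb C=\R^2$, the operators $F(w)=\eta e^{i\theta_1}w$ and $g(w)=\beta e^{i\theta_2}w$ satisfy \eqref{pair} and \eqref{mono}. The roots $s_j$ of $s^3+a_2s^2+a_1s+a_0\gamma\beta e^{i\theta_2}$ satisfy
\[
\re\sum_{j=1}^3\frac1{s_j}=-\frac{a_1\cos\theta_2}{a_0\gamma\beta}>0 .
\]
So $\re s_j>0$ for some $j$, and $e^{s_jt}$ is an unbounded solution of \eqref{old}.
\end{proof}

\begin{prop}\label{shift}
If $\lambda\le-\tau$, then $\mathcal C(\eta,\beta,\zeta,\lambda)$ contains a problem with no solution.
\end{prop}

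\begin{proof}
We scale the example of \cite[Remark 2.1]{AHM}. Let $S$ be the right shift on $\ell^2$ and $e_1$ the first basis vector. Then $F=\tau S$ and $g(w)=\beta Sw-e_1$ satisfy \eqref{pair} and \eqref{mono}, and $g$ has no zero.
\end{proof}

\section{Discrete Time Dynamical System}\label{sec4}
\subsection{Global Linear Convergence}

Let $V_k$ denote the energy \eqref{V} at $(w_k,q_k,y_k)$.

\begin{thm}\label{disc}
Let Assumption~\ref{A} hold with $\zeta>0$, and let $0<\delta\le1/(2L)$. Then every sequence generated by \eqref{alg} satisfies $V_{k+1}\le(1-\delta\rho)V_k$, so $w_k$ converges linearly to $w^*$. With the standard initialization,
\[
\|w_k-w^*\|\le\frac{5L}\sigma\,e^{-\delta\rho k/2}\,\|w_0-w^*\|\qquad\forall k\ge0 .
\]
\end{thm}

\begin{proof}
We omit the index $k$, mark quantities at step $k+1$ by $+$, and write $[f]:=(f^+-f)/\delta$. Put $\hat r:=B(\hat w)-q$ and $\tilde r:=B(w^+)-q$. Then $\hat w=w-\delta r$ and $w^+=w-\delta\hat r$. Since $\delta L\le1/2$,
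\begin{equation}\label{lip}
\|r-\hat r\|\le\tfrac12\|r\|,\qquad\|\tilde r-\hat r\|\le\tfrac12\|r-\hat r\| .
\end{equation}
Strong monotonicity for the pair $(w,w^+)$ gives $\ip{r-\tilde r}{\hat r}\ge\delta\sigma\|\hat r\|^2$. Hence
\begin{equation}\label{eg}
\begin{aligned}
\|r\|^2-\|\tilde r\|^2&=2\ip{r-\tilde r}{\hat r}+\|r-\hat r\|^2-\|\tilde r-\hat r\|^2\\
&\ge2\delta\sigma\|\hat r\|^2+\tfrac34\|r-\hat r\|^2 .
\end{aligned}
\end{equation}
This is a version of the known decrease of the residual in an extragradient step \cite{GLG}.

We have $r^+=\tilde r+\delta\alpha_1u$. Moreover, $q^+-B(\bar w^+)=p-r-\delta\alpha_1u-d$, where $d:=B(\bar w^+)-B(\bar w)$ satisfies $\|d\|\le2\delta\alpha_2\|s\|$ by Lemma~\ref{basic}. Since $\alpha_1=8\alpha_2$,
\[
\|\delta\alpha_1u+d\|^2\le\delta\alpha_1\big(2\delta\alpha_1\|u\|^2+\delta\alpha_2\|s\|^2\big).
\]
Expanding the squares and using \eqref{i1}, \eqref{eg} and \eqref{i2}, we obtain
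\begin{align*}
\Big[\frac{\|y-y^*\|^2}{\alpha_2}+\frac{\|q-q^*\|^2}{\alpha_1}\Big]&\le-(1-\delta\alpha_2)\|s\|^2-\|z\|^2+2\ip ru+\delta\alpha_1\|u\|^2,\\
\Big[\frac{\|r\|^2}{\alpha_1}\Big]&\le-50\|\hat r\|^2-\frac{3\|r-\hat r\|^2}{4\delta\alpha_1}+2\ip{\tilde r}u+\delta\alpha_1\|u\|^2,\\
\Big[\frac{\|q-B(\bar w)\|^2}{\alpha_1}\Big]&\le-\|p\|^2+2\ip ru+\tfrac12\|p-r\|\|s\|\\
&\qquad+2\delta\alpha_1\|u\|^2+\delta\alpha_2\|s\|^2,\\
\big[-3m\|x\|^2\big]&\le6\ip{\hat r}{mx}.
\end{align*}
By \eqref{lip}, the inner products on the right add up to
\[
6\ip{\hat r}z+4\ip{r-\hat r}u+2\ip{\tilde r-\hat r}u\le6\ip{\hat r}z+5\|r-\hat r\|\|u\| .
\]
By Young's inequality, \eqref{i2} and $\delta\alpha_1\le\sigma/(50L)$,
\[
5\|r-\hat r\|\|u\|-\frac{3\|r-\hat r\|^2}{4\delta\alpha_1}+4\delta\alpha_1\|u\|^2\le\frac{37}3\delta\alpha_1\|u\|^2\le\frac{37}{150}\|p\|^2\le\frac14\|p\|^2 .
\]
Since also $2\delta\alpha_2\le1/8$, summation gives
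\[
[V]\le-\tfrac78\|s\|^2-\|z\|^2-\tfrac34\|p\|^2-50\|\hat r\|^2+6\ip{\hat r}z+\tfrac12\|p-r\|\|s\| .
\]
Now apply \eqref{young}, with $\hat r$ in place of $r$ in its first inequality:
\[
[V]\le-\tfrac12\big(\|s\|^2+\|z\|^2+\|p\|^2\big)-32\|\hat r\|^2+\tfrac12\|r\|^2 .
\]
By \eqref{lip}, $\|\hat r\|\ge\|r\|/2$. Hence $[V]\le-W/2\le-\rho V$. The remaining claims follow from Lemma~\ref{energy}.
\end{proof}

\subsection{On the Selection of Parameter Values}

\begin{cor}\label{upper}
Let \eqref{pair} and \eqref{mono} hold with $\zeta>0$ and $\lambda>-\tau$. Run \eqref{alg} with the parameters \eqref{choice}, $\delta=1/(2L)$ and the standard initialization. Then
\[
\|w_k-w^*\|\le\frac{60\eta}{\lambda+\tau}\,e^{-10^{-6}k/\K}\,\|w_0-w^*\|\qquad\forall k\ge0 .
\]
\end{cor}

\begin{proof}
From $\lambda,\tau\le\eta$ we get $\gamma\beta\le2\eta$ and $L\le(3+2\sqrt2)\eta$. So $L\le6\eta$ and $L^3\le200\eta^3$. Also $\sigma\gamma\zeta=\tau(\lambda+\tau)(\lambda+3\tau)/4\ge\eta^3/(4\K)$. Therefore $\delta\rho/2=\sigma\gamma\zeta/(1200L^3)\ge10^{-6}/\K$, and Theorem~\ref{disc} gives the claim.
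\end{proof}

\begin{remark}
The order of the rate also improves where \cite{Nam3} applies. Let $\eta=\beta=1$ and assume \eqref{oldc}. Then $c\le\zeta^2/2$ and $\lambda>1/2$, so $\K\le4/\zeta$. The proof in \cite[Section 4]{Nam3} gives a factor $1-\xi$ per step for the squared error, where $\xi$ is subject to
\[
\xi(a_1-a_2\xi+\xi^2)\le c_1c^2a_0,\quad a_1\ge2a_2\xi-3\xi^2,\quad a_2>3\xi,\quad 3a_0<c_1a_1,
\]
with $c_1=c/(2+\gamma)^2$. The middle two conditions give $a_1-a_2\xi+\xi^2\ge a_1/3$, so $\xi\le c_1^2c^2\le\zeta^8/256$. The guaranteed number of steps per digit of accuracy thus drops from order at least $\zeta^{-8}$ to order $\zeta^{-1}$.
\end{remark}

\subsection{Optimality of the Rate}

By a \emph{method} we mean a rule that produces points $v_0=0,v_1,v_2,\dots$, where $v_{i+1}$ is a measurable function of a random seed and of the values $F(v_j),g(v_j)$ for $j\le i$. The method knows $\Omega$, $h$ and the four constants, and may use any number of projections. Its points need not lie in the span of earlier values.

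\begin{thm}\label{lower}
Let $\zeta>0$, $\lambda>-\tau$, $\K\ge256$ and $k\ge1$. For all sufficiently large $n$ and every method on $\R^n$, there is a problem in $\mathcal C(\eta,\beta,\zeta,\lambda)$, with $\Omega=\R^n$, $h=0$ and affine $F,g$, such that with probability at least $0.99$
\[
\|v_k-w^*\|\ge e^{-256k/\K}\,\|v_0-w^*\| .
\]
\end{thm}

Replacing $(F,g)$ by $(F/\eta,g/\beta)$ replaces $(\eta,\beta,\zeta,\lambda)$ by $(1,1,\tau/\eta,\lambda/\eta)$. It changes neither $\K$ nor the zero of $g$. So in the proof we may assume $\eta=\beta=1$, and then $\tau=\zeta$. The hard problems will be multiplication operators built from the following functions of a complex variable $s$.

\begin{lem}\label{symbols}
Let $\eta=\beta=1$, $0<\zeta\le1$, $-\zeta<\lambda\le1$ and $\K\ge256$. There are $s_0\in(0,64/\K]$ and rational functions $\phi,\psi$ with real coefficients such that:
\begin{enumerate}
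\item[(a)] $\phi$ and $\psi$ are finite at infinity, and their only possible pole in $\re s\ge0$ is a simple pole at $s=1$;
\item[(b)] $\psi(s_0)=0$;
\item[(c)] on the imaginary axis, $|\phi|\le1$, $|\psi|\le1$, $\re\phi\ge\lambda$ and $\re(\bar\phi\psi)\ge\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\mu=\lambda+\zeta$ and $\nu=\mu+\zeta$, so that $1/\K=\zeta\mu\nu$. In each case below $s_0\le64/\K\le1/4$, and (a) and (b) are clear from the formulas. To check (c), write $s=i\omega$ and $X=\omega^2$.

\emph{Case 1: $\nu>1/4$ and $\mu\ge1/8$.} Take $s_0=\zeta\le32/\K$, $\phi=1$ and $\psi=(\zeta-s)/(1-s)$. Then $|\psi|\le1$ and $\re\psi=(\zeta+X)/(1+X)\ge\zeta$.

\emph{Case 2: $\nu>1/4$ and $\mu<1/8$.} Here $\zeta>1/8$. Take
\[
s_0=\frac\mu{4\zeta}=\frac1{4\K\zeta^2\nu}\le\frac{64}\K,\qquad\psi=\frac{(1+s)(s_0-s)}{(1-s)(s_0+s)},\qquad\phi=\zeta\psi .
\]
Then $|\psi|=1$, $|\phi|\le1$ and $\bar\phi\psi=\zeta$. Since $4s_0X\le(s_0+X)^2$,
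\[
1+\re\psi=\frac{2(s_0+X)^2}{(s_0+X)^2+(1-s_0)^2X}\ge\frac{8s_0}{(1+s_0)^2}\ge4s_0 .
\]
Thus $\re\phi\ge\mu-\zeta=\lambda$.

\emph{Case 3: $\nu\le1/4$.} Put $b=2\mu$, $a=4b\nu$, $s_0=2\zeta a=16/\K$ and $\ell=\lambda(1-a)$. Take
\[
\phi=\frac{a+\ell s-s^2}{(1-s)(a+s)},\qquad\psi=\frac{1+s}{1-s}\cdot\frac{s_0-s}{a+s}\cdot\frac{b+s}{2b+s}.
\]
The numbers $\zeta,|\lambda|,|\ell|,s_0$ are at most $1/4$, and $2s_0\le a\le b\le1/2$. Each factor of $\psi$ has modulus at most $1$. From
\[
\phi=\frac{a+X+i\lambda(1-a)\omega}{a+X+i(1-a)\omega}
\]
we see that $|\phi|\le1$ and that $\re\phi$ is a convex combination of $1$ and $\lambda$. It remains to bound the real part of
\[
\bar\phi\psi=\frac{(a+X-i\ell\omega)\,(s_0+X-i(1-s_0)\omega)\,(2b^2+X+ib\omega)}{(1+X)(a^2+X)(4b^2+X)} .
\]
The product of the first two factors in the numerator is $X^2+A_1X+as_0-i\omega(Q_1X+Q_0)$, where
\begin{align*}
A_1&=a+s_0-\ell(1-s_0)=-\lambda+(a+s_0)+\lambda(a+s_0-as_0)\ge-\lambda+\tfrac34a,\\
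Q_1&=1-s_0+\ell\ge\tfrac12,\qquad Q_0=(1-s_0)a+\ell s_0\ge\tfrac12a .
\end{align*}
So the real part of the numerator is $X^3+N_2X^2+N_1X+N_0$, with
\begin{align*}
N_2&=2b^2+A_1+bQ_1\ge\zeta+2b^2+\tfrac34a\ge\zeta(1+a^2+4b^2),\\
N_1&=as_0+2b^2A_1+bQ_0\ge2\zeta a^2+2b^2(\nu-\lambda)\\
&=\zeta(2a^2+4b^2)\ge\zeta(a^2+4b^2+4a^2b^2),\\
N_0&=2ab^2s_0=4\zeta a^2b^2 .
\end{align*}
The denominator equals
\[
X^3+(1+a^2+4b^2)X^2+(a^2+4b^2+4a^2b^2)X+4a^2b^2 .
\]
Comparing coefficients gives $\re(\bar\phi\psi)\ge\zeta$ for all $X\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Step 1: an approximation bound on the circle.} Substitute $s=(\xi-1)/(\xi+1)$ and regard $\phi,\psi$ as functions of $\xi$. By Lemma~\ref{symbols}, they have no pole in $1\le|\xi|<\infty$, they are $O(|\xi|)$ at infinity, and they satisfy (c) on the unit circle $\mathbb T$. Moreover $\psi(1/\theta)=0$, where
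\begin{equation}\label{theta}
1>\theta:=\frac{1-s_0}{1+s_0}>1-\frac{128}\K\ge e^{-256/\K}.
\end{equation}
Let $w^\circ(\xi)=1/(1-\theta\xi)$, which equals $\sum_{j\ge0}\theta^j\xi^j$ on $\mathbb T$. Let $\mathcal P_i$ be the real span of the products $\phi^j\psi^l$ with $j,l\ge0$ and $j+l\le i$, and let $\mathcal P_{-1}=\{0\}$.

The function $\psi w^\circ$ has no pole in $|\xi|\ge1$ and is bounded at infinity. Hence the Fourier series of an element of $\mathcal P_{k-1}\psi w^\circ$ contains no power $\xi^j$ with $j\ge k$. In $L^2(\mathbb T)$ with the normalized measure, it follows that
\begin{equation}\label{dist}
\operatorname{dist}\big(w^\circ,\mathcal P_{k-1}\psi w^\circ\big)\ge\theta^k\|w^\circ\| .
\end{equation}

\emph{Step 2: the problems.} Identify $\R^n$ with the space of complex functions $f$ on the $n$-th roots of unity satisfying $f(\bar\xi)=\overline{f(\xi)}$, with inner product $\frac1n\sum_\xi f_1(\xi)\overline{f_2(\xi)}$. On this space set
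\[
F(w)=\phi w,\qquad g(w)=\psi\,(w-w^\circ).
\]
By (c), this pair satisfies \eqref{pair} and \eqref{mono}. So does $(UFU^{-1},UgU^{-1})$ for every orthogonal map $U$, and the corresponding problem has the solution $Uw^\circ$. Fix the seed, draw $U$ from the Haar measure, run the method on this problem, and put $x_i=U^{-1}v_i$. The error at step $k$ is $\|x_k-w^\circ\|$.

\emph{Step 3: reduction to a Krylov space.} We follow the idea of \cite{Chewi}. Suppose that values of $U$ or $U^{-1}$ are revealed one at a time, each at a vector determined by what was revealed before. Then, conditionally on the revealed data, $U$ is uniform among the orthogonal maps consistent with them. For one value this is the invariance of the Haar measure, and the general case follows by induction.

For $i=0,1,\dots$, reveal $x_i=U^{-1}v_i$ and then the answers $UF(x_i)$ and $Ug(x_i)$. At that point $U$ has been revealed exactly on
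\[
E_i:=\operatorname{span}\{x_j,F(x_j),g(x_j):j\le i\},
\]
and $v_{i+1}$ is determined. The component of $x_{i+1}$ in $E_i^\perp$ therefore either vanishes or has a uniformly distributed direction in $E_i^\perp$. This direction can be generated by projecting a fresh Gaussian vector onto $E_i^\perp$. So, without changing the law of $x_k$, we may assume that $x_{i+1}\in E_i+\R Z_{i+1}$, where $Z_1,\dots,Z_k$ are independent with law $N(0,I/n)$. Since $x_0=0$, induction gives
\begin{equation}\label{krylov}
x_i\in M_i:=\mathcal P_{i-1}\psi w^\circ+\sum_{j=1}^i\mathcal P_{i-1}Z_j\qquad(0\le i\le k).
\end{equation}

\emph{Step 4: the limit $n\to\infty$.} Let $(f_l)$ be a basis of the finite-dimensional space $\mathcal P_{k-1}$. For a matrix $A$, the variable $\ip{AZ_i}{Z_j}$ has variance at most $2\|A\|^2/n$. Its mean is $\operatorname{tr}A/n$ if $i=j$, and $0$ otherwise. For a fixed vector $v$, the variable $\ip{Z_i}v$ has mean $0$ and variance $\|v\|^2/n$. If $A$ is multiplication by $f_l\overline{f_{l'}}$, then $\|A\|$ is bounded independently of $n$, and $\operatorname{tr}A/n$ is a Riemann sum for the inner product of $f_l$ and $f_{l'}$ in $L^2(\mathbb T)$.

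Consequently, the Gram matrix of the vectors $w^\circ$, $f_l\psi w^\circ$ and $f_lZ_j$ converges in probability to the Gram matrix of
\[
(w^\circ,0,\dots,0),\qquad(f_l\psi w^\circ,0,\dots,0),\qquad(0,\dots,f_l,\dots,0)
\]
in $L^2(\mathbb T)^{k+1}$, where in the last family $f_l$ occupies position $j+1$. The limit vectors other than the first are linearly independent. Hence $\operatorname{dist}(w^\circ,M_k)$ converges in probability to the left-hand side of \eqref{dist}. By \eqref{theta} and \eqref{dist}, for all large $n$,
\[
\operatorname{dist}(w^\circ,M_k)\ge e^{-256k/\K}\|w^\circ\|
\]
with probability greater than $0.99$. How large $n$ must be depends on neither the method nor the seed. By \eqref{krylov}, the same bound holds for $\|x_k-w^\circ\|$. Averaging over the seed and applying Fubini's theorem gives a fixed $U$ with the required property.
\end{proof}

Let $N(\varepsilon)$ be the least $k$ such that, in every dimension, some method achieves $\|v_k-w^*\|\le\varepsilon\|v_0-w^*\|$ with probability at least $1/2$ on each problem of $\mathcal C(\eta,\beta,\zeta,\lambda)$.

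\begin{cor}
Let $\zeta>0$, $\lambda>-\tau$, $\K\ge256$ and $0<\varepsilon\le1/\K$. Then, with absolute implied constants,
\[
N(\varepsilon)=\Theta\Big(\frac{\eta^3}{\tau(\lambda+\tau)(\lambda+2\tau)}\,\log\frac1\varepsilon\Big),
\]
and the deterministic scheme \eqref{alg} attains this order.
\end{cor}

\begin{proof}
Theorem~\ref{lower} gives $N(\varepsilon)\ge(\K/256)\log(1/\varepsilon)$. In the other direction, $\tau(\lambda+2\tau)\le3\eta^2$, so the prefactor in Corollary~\ref{upper} is at most $180\K\le\varepsilon^{-2}$. Thus $\lceil3\cdot10^6\,\K\log(1/\varepsilon)\rceil$ iterations suffice, and each uses two evaluations.
\end{proof}

\begin{remark}
For mixed variational inequalities, $F=I$ and $\lambda=\eta=1$. Then $\K$ has order $\beta/\zeta$, the classical complexity of the extragradient method. For $\lambda\ge\tau$ it has order $(\eta/\lambda)^2\,\eta\beta/\zeta$, so a general strongly monotone $F$ costs the square of its condition number.

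The lower bound concerns the whole class, and subclasses can be easier. For inverse mixed variational inequalities with $\lambda>0$, we have $g=I$, $\beta=1$ and $\zeta=\lambda$. Assumption~\ref{A} then holds with $\gamma=\sigma=\eta$ and $L\le4\eta$, and Theorem~\ref{disc} gives relative error $\varepsilon\le1/2$ in $O((\eta/\lambda)\log(1/\varepsilon))$ iterations.
\end{remark}

\end{document}
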